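\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Htr}{\mathcal H^{\mathrm{train}}}
\newcommand{\Hte}{\mathcal H^{\mathrm{test}}}
\newcommand{\bHtr}{\bar{\mathcal H}^{\mathrm{train}}}
\newcommand{\bHte}{\bar{\mathcal H}^{\mathrm{test}}}

\title{One random walk behind model, sample, and epoch-wise descents:\\ asymptotic laws of least-squares gradient flow on fixed features}
\author{Claude}
\date{Autonomous unpublished manuscript}

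\begin{document}
\maketitle

\begin{abstract}
Double descent occurs as a function of model size, sample size and training time, and it has been proposed that one ``effective model complexity'' governs all three. We identify this complexity for least-squares gradient flow on fixed features. It is a \emph{random process}: the running average $D_t$ of a compound Poisson process built from the feature covariance alone. Under moment and concentration conditions, and up to an error that vanishes for large samples at bounded normalized time, the training and test errors on $n$ samples are explicit functionals of $D$ and of the infinite-data learning curve. Without weight decay these functionals obey laws valid for every spectrum. The test error can rise in time only at a rate bounded through the probability density of $D_t$ at $n$. The area under the noise part of the sample-wise curve, on a logarithmic axis, is the same for all models with the same total feature variance. At fixed training time on the mean squared error, more data cannot hurt any target as long as the flow has removed at most $30\%$ of the training error on random labels. For the random feature model with a Lipschitz non-linear activation we obtain the whole evolution of the test error, and we show that for weak non-linearity the linear peak of triple descent forms before the non-linear one.
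\end{abstract}

\section{Introduction}

The test error of a learning algorithm often peaks where the algorithm becomes able to interpolate its training set \cite{belkin}. Nakkiran et al.\ \cite{nakkiran} observed such peaks along three axes: the size of the model, the number of samples, and the training time. They defined the \emph{effective model complexity} of a training procedure as the largest sample size that it can nearly fit. Their hypothesis was that raising this complexity can hurt only when it is close to the number of samples $n$.

The random feature (RF) model is the standard place to test such ideas. Its error after training was computed in \cite{mei}, and a second, ``linear'' peak at $n=d$ was analyzed in \cite{dascoli}. Bodin and Macris \cite{bm} added the time axis. Assuming concentration and Gaussian equivalence, they wrote the test error as an integral against possibly signed measures in one and two variables, determined by ten algebraic equations. Their numerical solutions display all three descents. They also suggest that the peaks need a definite time to develop, and that the linear peak comes first. A unified analytical account of these structures is posed as a challenge in \cite{bm}.

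Formulas in the spectral or Laplace domain are now available for general covariances \cite{bm2,bap,twopoint,bp}. There are dimension-free proofs for ridge regression \cite{chengmont,saeed} and for spectral filters \cite{cheng}, and the critical behavior near the interpolation threshold has been studied \cite{classes}. These results let one compute the error of a given model. Our question is what the error surfaces of \emph{all} such models have in common, and whether one object ties the three axes together. The contributions, stated precisely in Sect.~\ref{sec:results}, are as follows.

\textbf{a.} From the feature covariance we construct a process $D_t$ that depends neither on $n$ nor on the labels. Its mean is the number of parameters. Under Assumptions~\ref{ass}, Theorem~\ref{th:main} shows that the mean predictor follows the infinite-data flow on the random clock $\sup_{u\le t}u(n-D_u)$. The variance is produced by the probability density of $D$ at the level $n$. The approximation error is explicit, and polynomial in the normalized time.

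\textbf{b.} Theorem~\ref{th:laws} gives four laws for the resulting curves in the absence of weight decay. Epoch-wise ascent is confined to the sample sizes charged by $D_t$, which is a quantitative form of the hypothesis of \cite{nakkiran}. Overfitting of noise obeys a conservation law: a change of features moves it between sample sizes and leaves its total unchanged. Sample-wise ascent is impossible until the flow fits a fixed fraction of random labels. Finally, training $j$ times longer replaces $D_t$ by the average of $j$ independent copies.

\textbf{c.} For the RF model with a Lipschitz non-linear activation, Theorem~\ref{th:rf} proves that the test error converges and that, with weight decay, the limits of large size and large time commute. Both were conjectured in \cite{bm}. Without weight decay, it also gives the time windows in which the two peaks of triple descent form, and shows that the overlap with the teacher is monotone along all three axes.

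The proof starts, as in \cite{bm}, from a Cauchy integral, which reduces gradient flow to ridge regression with a complex penalty. We treat the latter by leave-one-out estimates, through the relation between training and test error used in \cite{kare}. The Laplace-domain formulas that result are the known ones \cite{bm2,twopoint}. The main step is to read the Marchenko--Pastur equation as the first-passage equation of a L\'evy process. This reading has a precedent in free probability. Kuznetsov \cite{kuznetsov} related free regular convolution semigroups to classical subordinators through Kendall's identity, and our formula for the \emph{training} error on \emph{pure noise} is a form of his identity. To our knowledge the representation of the test error and the laws deduced from it are new. The closest monotonicity results in $n$ concern optimally tuned ridge regression \cite{optreg,patil}; ours involves no tuning.

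Limitations and open problems are discussed in the conclusion.

\section{Fixed feature models}

\subsection{Model description}

\paragraph{Features and labels:} A sample consists of a feature vector $z\in\mathbb R^N$ and a real label $y$. No model is assumed for $y$ given $z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for the inner product and the $L^q$ norms under the law of one sample, and $|\cdot|$ for the Euclidean norm. Let $\Sigma=\E zz^\top$ and $\gamma=\Tr\Sigma$. By restricting to its range we may take $\Sigma$ invertible. The measure $\varrho$ puts a unit mass at each eigenvalue of $\Sigma$. A training set of $n$ independent samples is stored in $Z\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^n$.

\paragraph{Gradient flow:} With weight decay $\delta\ge0$, and in the time units of \cite{bm},
\begin{equation}\label{eq:flow}
\frac{\mathrm da_t}{\mathrm dt}=Z^\top(Y-Za_t)-\delta a_t .
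\end{equation}
Thus $nt$ is the time of the gradient flow on half the \emph{mean} squared error, and $\gamma t$ is a time that does not depend on the scale of the features. Unless stated otherwise, $\delta=0$ and $a_0=0$. When $\delta=0$, any other deterministic $a_0$ is absorbed by replacing $y$ with $y-z\cdot a_0$.

\paragraph{Training and test errors:} With the error function $e_t=y-z\cdot a_t$, we set
\[
\Htr_t=\tfrac1n|Y-Za_t|^2,\qquad \Hte_t=\|e_t\|_2^2 .
\]

\paragraph{Infinite-data curve:} Let $K$ be the kernel operator $Kf=z\cdot\E[zf]$ on $L^2$. Gradient flow on the population loss has error function $e^{-xK}y$ at time $x$. Its learning curve
\[
L(x)=\|e^{-xK}y\|_2^2
\]
is non-increasing. We say that the labels are \emph{pure noise} if $L\equiv1$.

\subsection{The complexity process}

\begin{definition}\label{def:D}
Let $P_t$ be a Poisson process of rate $\gamma$. Let $\omega_1,\omega_2,\dots$ have law $\omega\varrho(\mathrm d\omega)/\gamma$, and let $E_1,E_2,\dots$ be standard exponential variables, all independent. Set
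\[
S_t=\sum_{j\le P_t}\frac{E_j}{\omega_j},\qquad D_t=\frac{S_t}{t},\qquad \tau_t=\sup_{0\le u\le t}(nu-S_u).
\]
We call $D_t$ the \emph{complexity} and $\tau_t$ the \emph{clock}. The \emph{critical density} $\chi_t$ is the continuous density of $D_t$ on a logarithmic scale:
\[
\Prob(D_t\in\mathrm dn)=\chi_t(n)\,\frac{\mathrm dn}{n},\qquad n>0 .
\]
\end{definition}

One may view $D_t$ as an importance sampling estimate of the number of parameters, made from about $\gamma t$ randomly drawn eigenvalues. Indeed,
\begin{equation}\label{eq:moments}
\E D_t=N,\qquad \operatorname{Var}D_t=\frac2t\int\frac{\varrho(\mathrm d\omega)}{\omega},\qquad \Prob(D_t=0)=e^{-\gamma t}.
\end{equation}
Small eigenvalues are rarely drawn, so at early times $D_t$ is typically smaller than $N$.

\subsection{High-dimensional framework}

\begin{assumptions}\label{ass}
There are $M\ge1$ and $\varepsilon\in[0,1]$ such that:
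\begin{enumerate}
\item $\|y\|_{16}\le M$, $\big\||z|\big\|_{16}\le M\sqrt\gamma$, and $\|z\cdot a\|_{16}\le M\big(\|z\cdot a\|_2+\sqrt{\gamma/n}\,|a|\big)$ for all $a\in\mathbb R^N$.
\item $\operatorname{Var}(z^\top Az)\le M\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+\varepsilon\gamma^2\|A\|_{\rm op}^2$ for all symmetric $A$.
\end{enumerate}
\end{assumptions}

Centered Gaussian features satisfy the conditions on $z$ with $\varepsilon=0$, for any $N$ and any $\Sigma$. If $z$ is an $O(\sqrt{\gamma/n})$-Lipschitz function of a standard Gaussian vector, they hold with $\varepsilon=O(1/n)$, by Gaussian concentration and the Poincar\'e inequality. This covers frozen networks of fixed depth with width proportional to $n$, Lipschitz activations, weights of bounded operator norm and outputs of order one.

\begin{definition}\label{def:bar}
Let $\tau'$ be an independent copy of $\tau$, and put $B(t,t')=\E L\big(\tfrac12(\tau_t+\tau'_{t'})\big)$ and $k(v)=\chi_v(n)/v^2$. The theoretical errors are
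\begin{align}
\bHtr_t&=\E\Big[\Big(1-\frac{D_{2t}}n\Big)L\big(t(n-D_{2t})\big)\,;\,D_{2t}<n\Big],\label{eq:train}\\
\bHte_t&=B(t,t)+\int_0^t\!\!\int_0^t k(u+u')\,B(t-u,t-u')\dd u\dd u'.\label{eq:test}
\end{align}
For pure noise they equal $T(n,t)$ and $1+V(n,t)$, where
\begin{equation}\label{eq:TV}
T(n,t)=\E\Big(1-\frac{D_{2t}}n\Big)_+,\qquad V(n,t)=\int_0^{2t}\min(v,2t-v)\,\chi_v(n)\frac{\mathrm dv}{v^2}.
\end{equation}
\end{definition}

These definitions make sense for any real $n>0$, any non-zero finite measure $\varrho$ with compact support in $(0,\infty)$, and any $L$ that is the Laplace transform of a finite measure on $[0,\infty)$. We then put $N=\int\varrho(\mathrm d\omega)$ and $\gamma=\int\omega\varrho(\mathrm d\omega)$. Independent centered label noise of variance $s^2$ adds $s^2$ to $L$, hence $s^2(1+V)$ to $\bHte_t$. So $V$ is the excess test error per unit of label noise.

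\section{Results and insights}\label{sec:results}

\subsection{Main results}

\begin{theorem}[Solution of the flow]\label{th:main}
Under Assumptions~\ref{ass} there is a constant $C$, depending only on $M$, such that for all $t>0$
\begin{equation}\label{eq:bound}
\big\|\E e_t-\E e^{-\tau_tK}y\big\|_2+\E\big|\Htr_t-\bHtr_t\big|+\E\big|\Hte_t-\bHte_t\big|\le C(1+\gamma t)^C\big(n^{-1}+\varepsilon\big)^{1/8}.
\end{equation}
Now allow $\delta\ge0$ and a deterministic $a_0$ with $\|z\cdot a_0\|_{16}\le M$. Let $\zeta$ be an independent exponential time of rate $\delta$, and set
\[
m_t=\E e^{-\tau_{t\wedge\zeta}K}y-e^{-\delta t}\,\E e^{-\tau_tK}(z\cdot a_0).
\]
Then the bound on the test error holds with $\min(t,1/\delta)$ in place of $t$ on the right, provided that in \eqref{eq:test} we replace $k(v)$ by $e^{-\delta v}k(v)$ and $B(t,t')$ by $\langle m_t,m_{t'}\rangle$.
\end{theorem}

In the spirit of \cite{nakkiran}, define the effective complexity at tolerance $\alpha\in(0,1)$, measured on random labels, by
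\[
\mathrm{EMC}_\alpha(t)=\sup\{n>0:T(n,t)\le\alpha\},\qquad\sup\emptyset=0 .
\]

\begin{theorem}[Laws of descent]\label{th:laws}
For every $\varrho$ and $L$, the theoretical errors of Definition~\ref{def:bar} have the following properties.
\begin{enumerate}
\item[(a)] \emph{Ascent in time requires criticality.} For all $n,t>0$,
\begin{equation}\label{eq:epoch}
t\,\partial_t\bHte_t\le L(0)\,t\,\partial_tV(n,t),\qquad t\,\partial_tV(n,t)=\int_t^{2t}\chi_v(n)\,\frac{2t\dd v}{v^2}.
\end{equation}
The inequality is an equality for pure noise. With respect to $\mathrm dn/n$, the function $t\partial_tV$ has total mass at most one. Its mass outside the interval $[\frac12\mathrm{EMC}_\alpha(t/2),\,\mathrm{EMC}_{1-\alpha}(t)]$ is at most $3\alpha$.

\item[(b)] \emph{Conservation of overfitting.} For all $t>0$,
\begin{equation}\label{eq:area}
\int_0^\infty V(n,t)\frac{\mathrm dn}{n}=\int_0^2\min(v,2-v)\,\frac{1-e^{-\gamma tv}}{v^2}\dd v .
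\end{equation}
The right side depends only on $\gamma t$, and equals $\log(\gamma t)+O(1)$ for $\gamma t\ge1$.

\item[(c)] \emph{More data cannot hurt before criticality.} If $T(n_0,t_0)\ge0.7$, then $\bHte_t$ is a non-increasing function of $n\in[n_0,\infty)$ along the curve $nt=n_0t_0$.

\item[(d)] \emph{Time acts by convolution.} The law of $D_{2t}$ is $\partial_n^2[nT(n,t)]$, where $nT$ is extended by zero to $n\le0$. For each integer $j\ge1$, $D_{jt}$ is distributed as the average of $j$ independent copies of $D_t$. The curve $n\mapsto T(n,t_0)$ at a single time $t_0>0$ determines $T$ and $V$ at all $n$ and $t$.
\end{enumerate}
\end{theorem}

We now turn to the RF model of \cite{bm}. There
\[
z=N^{-1/2}\sigma(d^{-1/2}\Theta x),\qquad y=d^{-1/2}\beta\cdot x+s\epsilon,
\]
where $x,\beta\in\mathbb R^d$, $\Theta\in\mathbb R^{N\times d}$ and $\epsilon$ are standard Gaussian, and $a_0\sim\mathcal N(0,r^2I_N)$. For $g\sim\mathcal N(0,1)$ the activation satisfies $\E\sigma(g)=0$, $\E g\sigma(g)=\mu$ and $\E\sigma(g)^2=\mu^2+\nu^2$. The limit is $n/d\to\phi$ and $N/d\to\psi$, with $\phi,\psi\in(0,\infty)$.

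Let $w$ follow the Marchenko--Pastur law that is the spectral limit of $\Theta\Theta^\top/d$, and put $\xi=\mu^2w+\nu^2$. Let $\varrho$ be $\psi$ times the law of $\xi/\psi$, and take $n=\phi$ in Definition~\ref{def:D}. Set
\[
L_0(u)=1+s^2-\psi\,\E\Big[\frac{\mu^2w}{\xi}\big(1-e^{-2u\xi/\psi}\big)\Big],\qquad L_1(u)=r^2\,\E\big[\xi e^{-2u\xi/\psi}\big].
\]

\begin{theorem}[Random feature model]\label{th:rf}
Let $\sigma$ be Lipschitz, with $\mu\ne0$ and $\nu>0$.
\begin{enumerate}
\item[(a)] For $\delta\ge0$ and $t\ge0$, $\Hte_t$ converges in probability to \eqref{eq:test} with kernel $e^{-\delta v}k(v)$ and
\[
B(t,t')=\E L_0\big(\tfrac12(\tau_{t\wedge\zeta}+\tau'_{t'\wedge\zeta'})\big)+e^{-\delta(t+t')}\,\E L_1\big(\tfrac12(\tau_t+\tau'_{t'})\big),
\]
where $(\tau',\zeta')$ is an independent copy of $(\tau,\zeta)$. If $\delta>0$, the difference tends to zero in probability along every sequence of times $t_d\in[0,\infty]$. If $\delta=0$, then $\Htr_t$ converges in probability to \eqref{eq:train}, and Theorem~\ref{th:laws} applies, with $L=L_0+L_1$ and $\gamma=\mu^2+\nu^2$.

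\item[(b)] Let $\delta=0$, $\psi>1$ and $0<\eta<1$. Then
\begin{align*}
\int_{|\phi-1|\le\eta}t\,\partial_tV(\phi,t)\frac{\mathrm d\phi}\phi&\ge1-2\nu^2t-\frac{2\psi}{(\sqrt\psi-1)^2\eta^2\mu^2t},\\
\int_{|\phi-\psi|\le\eta}t\,\partial_tV(\phi,t)\frac{\mathrm d\phi}\phi&\ge1-\frac{2\psi^2}{\eta^2\nu^2t}.
\end{align*}

\item[(c)] Let $\delta=0$. The overlap $\langle y,z\cdot a_t\rangle$, averaged over the training set, converges in probability to $\mathcal O=L_0(0)-\E L_0(\tau_t/2)$. As a function of $(\phi,\psi,\phi t)$, this limit is symmetric in its first two arguments and non-decreasing in all three.
\end{enumerate}
\end{theorem}

\subsection{Insights}

\emph{The three axes.} The model enters through the pair $(D,L)$. The sample size is a level, and time is the length over which $D$ is averaged. By \eqref{eq:moments} the law of $D_t$ concentrates at $N$, while by \eqref{eq:area} about one unit of area is added to the sample-wise curve per unit of $\log t$. The interpolation peak is therefore a consequence of the law of large numbers. At fixed $\gamma t$, a change of width, depth or activation that lowers $V$ over one range of sample sizes must raise it over another.

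\emph{A queue.} Regard $S_t$ as the work brought by Poisson arrivals to a server of speed $n$ \cite{takacs}. The load is $N/n$, so the interpolation threshold is the stability threshold of the queue. The idle time is $\tau_t/n$: the mean predictor learns only while the server is idle. When $N>n$ the clock eventually stops, at an exponentially distributed value. Averaging $e^{-\tau K}$ over this value gives a ridge filter, the familiar implicit regularization of interpolation.

\emph{A definite onset time.} Since $T(n,t)\ge e^{-2\gamma t}$, the hypothesis of Theorem~\ref{th:laws}(c) holds whenever $\gamma t_0\le1/6$. Before that time no spectrum and no target shows a sample-wise ascent at fixed $nt$.

\emph{Triple descent.} Let $\psi>1$ and $\nu\ll|\mu|$. By Theorem~\ref{th:rf}(b), nearly all the growth of $V$ takes place near $n=d$ for $\mu^{-2}\ll t\ll\nu^{-2}$, and near $n=N$ for $t\gg\nu^{-2}$. In the first window none of the $N-d$ small eigenvalues has been drawn, so the model behaves as if it had $d$ parameters. This accounts for the order of appearance observed in \cite{bm}.

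\emph{Epoch-wise structures.} By \eqref{eq:epoch}, $V$ never decreases in time. Without weight decay, a second epoch-wise descent must therefore come from the signal or from the initialization. In Theorem~\ref{th:rf}(a) the contribution of the initialization is $e^{-2\delta t}$ times its value at $\delta=0$. When $\psi>\phi$ the clock stops before this contribution has been erased, and it disappears only at times of order $1/\delta$. This gives the two plateaus seen in \cite{bm}.

\section{Proofs and analytical derivations}

We first reduce the flow to ridge regression, then invert the Laplace transforms by first-passage identities, and finally derive the laws. The leave-one-out estimates are in Appendix~\ref{app:loo}, and Theorem~\ref{th:rf} is proved in Appendix~\ref{app:rf}.

\subsection{Cauchy's integral representation}\label{sec:cauchy}

Define
\[
\Phi(\kappa)=\int\frac{\omega\kappa}{\omega+\kappa}\varrho(\mathrm d\omega),\qquad\Psi(\kappa)=n\kappa-\Phi(\kappa).
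\]
The equation $\Psi(\kappa)=p$ is the Marchenko--Pastur equation for $1/(n\kappa)$. We use the following classical facts \cite{sb}. There is a compactly supported probability measure $\pi$ on $[0,\infty)$ such that
\begin{equation}\label{eq:MP}
\frac1{n\kappa(p)}=\int\frac{\pi(\mathrm d\lambda)}{\lambda+p}
\end{equation}
defines a solution for all $p\notin(-\infty,0]$. For non-real $p$, it is the only solution in the same open half-plane as $p$. For $p>0$ it is the only positive solution, since $\Psi$ is convex.

Suppose $|\arg p|\le7\pi/8$. For $\lambda\ge0$ we have $|\lambda+p|\ge c(\lambda+|p|)$, and the numbers $1/(\lambda+p)$ lie in a cone of opening at most $7\pi/8$. The modulus of any average of them is thus comparable to the average of their moduli. Every function of the form \eqref{eq:MP} therefore satisfies
\begin{equation}\label{eq:sector}
\arg\kappa(p)\text{ lies between }0\text{ and }\arg p,\qquad\Big|\frac{\mathrm d\kappa}{\mathrm dp}\Big|\le C\frac{|\kappa(p)|}{|p|}.
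\end{equation}
From $\Psi(\kappa)=p$ we also get $|n\kappa(p)|\le|p|+C\gamma$.

Consider ridge regression with complex penalty $p$:
\[
a(p)=(Z^\top Z+p)^{-1}Z^\top Y,\qquad e(p)=y-z\cdot a(p),\qquad R(p)=Y-Za(p)=p(ZZ^\top+p)^{-1}Y .
\]
Let $\Gamma(\rho,\vartheta)$ consist of the arc $\{|p|=\rho,\ |\arg p|\le\vartheta\}$ and the rays $\{|p|\ge\rho,\ \arg p=\pm\vartheta\}$, oriented upwards, with $\vartheta\in(\pi/2,\pi)$. Taking residues gives
\begin{equation}\label{eq:cauchy}
e_t=\frac1{2\pi i}\int_\Gamma e^{tp}e(p)\frac{\mathrm dp}p,\qquad e^{-tZZ^\top}Y=\frac1{2\pi i}\int_\Gamma e^{tp}R(p)\frac{\mathrm dp}p .
\end{equation}
We allow a second label $y'$ on the same samples, with associated $Y'$, $e'$, $R'$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex functions.

\begin{proposition}\label{prop:ridge}
Let $y$ and $y'$ satisfy Assumptions~\ref{ass}, and let $\theta\ge1$. Let $p,p'$ lie in $\{|\arg p|\le3\pi/4,\ |p|\ge\gamma/\theta\}$, with $|p-p'|\ge(|p|+|p'|)/10$. Write $\kappa=\kappa(p)$ and $\kappa'=\kappa(p')$. Then each of the quantities
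\begin{gather}
\big\|\E e(p)-\kappa(K+\kappa)^{-1}y\big\|_2,\label{eq:r1}\\
\E\Big|\frac1nY'^\top R(p)-\frac pn\langle y',(K+\kappa)^{-1}y\rangle\Big|,\label{eq:r2}\\
\E\Big|\langle e(p),e'(p')\rangle-n\frac{\kappa-\kappa'}{p-p'}\big\langle\kappa(K+\kappa)^{-1}y,\,\kappa'(K+\kappa')^{-1}y'\big\rangle\Big|\label{eq:r3}
\end{gather}
is at most $C\theta^C(n^{-1}+\varepsilon)^{1/8}$, with $C$ depending only on $M$.
\end{proposition}

\subsection{First-passage identities}

The process $S$ has L\'evy density $\ell(x)=\int\omega^2e^{-\omega x}\varrho(\mathrm d\omega)$, with $\int\ell=\gamma$ and $\int x\ell(x)\dd x=N$. Hence $\E e^{-\kappa S_t}=e^{-t\Phi(\kappa)}$. Apart from its atom at zero, $S_t$ has the density
\begin{equation}\label{eq:f}
f_t=e^{-\gamma t}\sum_{j\ge1}\frac{t^j}{j!}\ell^{*j}\le t\,\ell(0),\qquad\text{and}\qquad k(t)=\frac{nf_t(nt)}{t}.
\end{equation}

\begin{lemma}\label{lem:laplace}
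For $p,p'>0$ with $p\neq p'$, and $\omega\ge0$,
\begin{align}
\int_0^\infty e^{-pt}\,\E e^{-\omega\tau_t}\dd t&=\frac{\kappa}{p(\omega+\kappa)},\label{eq:l1}\\
\int_0^\infty e^{-pt}\,\E\Big[\Big(1-\frac{D_t}n\Big)_+e^{-\omega t(n-D_t)}\Big]\dd t&=\frac1{n(\omega+\kappa)},\label{eq:l2}\\
1+\int_0^\infty\!\!\int_0^\infty e^{-pu-p'u'}k(u+u')\dd u\dd u'&=n\frac{\kappa-\kappa'}{p-p'}.\label{eq:l3}
\end{align}
Moreover $\int_0^\infty k\le\gamma$.
\end{lemma}

\begin{proof}
The L\'evy process $X_t=nt-S_t$ has no positive jumps, and $\E e^{\kappa X_t}=e^{t\Psi(\kappa)}$. Let $H_x=\inf\{t:X_t>x\}$. We use two standard facts \cite[Ch.~VII, Theorem 1 and Corollary 3]{bertoin}. The first is $\E e^{-pH_x}=e^{-x\kappa(p)}$. The second is Kendall's identity
\[
t\,\Prob(H_x\in\mathrm dt)\dd x=x\,\Prob(X_t\in\mathrm dx)\dd t\qquad\text{on }(0,\infty)^2 .
\]
By the first fact, the clock evaluated at an independent exponential time of rate $p$ is exponential of rate $\kappa$. This is \eqref{eq:l1}. Integrating $e^{-pt-\omega x}/(nt)$ against both sides of Kendall's identity gives \eqref{eq:l2}.

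Separating the atom of $S_t$ in Kendall's identity gives, for almost every $x>0$,
\[
e^{-x\kappa}=e^{-(p+\gamma)x/n}+x\int_{x/n}^\infty e^{-pt}f_t(nt-x)\frac{\mathrm dt}t .
\]
Subtract $1$, divide by $x$ and let $x\to0$. The bound in \eqref{eq:f} justifies dominated convergence, and we obtain
\[
n\kappa(p)=p+\gamma-\int_0^\infty e^{-pt}k(t)\dd t .
\]
Since $\kappa(p)>0$, letting $p\to0$ shows that $\int k\le\gamma$. Finally $(e^{-p'v}-e^{-pv})/(p-p')=\int_0^ve^{-pu-p'(v-u)}\dd u$, which gives \eqref{eq:l3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $B_{y,y'}(t,t')=\langle\E e^{-\tau_tK}y,\E e^{-\tau_{t'}K}y'\rangle$, so that $B_{y,y}=B$. Define
\[
Q(t,t')=B_{y,y'}(t,t')+\int_0^t\!\!\int_0^{t'}k(u+u')\,B_{y,y'}(t-u,t'-u')\dd u'\dd u .
\]
Let $F(p,p')$ be the deterministic term in \eqref{eq:r3}. By Lemma~\ref{lem:laplace} and the spectral theorem, the continuous function $Q$ has double Laplace transform $F(p,p')/(pp')$. By \eqref{eq:sector}, $F$ is analytic and bounded when both variables range over $\{|\arg p|\le7\pi/8,\ |p|\ge p_0\}$, for any $p_0>0$. The transform may therefore be inverted along contours $\Gamma$, in the same way as in \eqref{eq:cauchy}.

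Suppose $t\ge t'>0$. Use $\Gamma(1/t,3\pi/4)$ for $p$ and $\Gamma(2/t',2\pi/3)$ for $p'$. These contours meet the conditions of Proposition~\ref{prop:ridge} with $\theta=1+\gamma t$. The integrals $\int|e^{tp}\,\mathrm dp/p|$ and $\int|e^{t'p'}\,\mathrm dp'/p'|$ along them are absolute constants. Integrating \eqref{eq:r3} gives
\begin{equation}\label{eq:twotime}
\E\big|\langle e_t,e'_{t'}\rangle-Q(t,t')\big|\le C\big(1+\gamma\max(t,t')\big)^C(n^{-1}+\varepsilon)^{1/8}.
\end{equation}
With $y'=y$ and $t'=t$ this is the bound on the test error. In the same way \eqref{eq:r1} and \eqref{eq:l1} give the bound on $\E e_t$. Since $\Htr_t=n^{-1}Y^\top e^{-2tZZ^\top}Y$, the bound on the training error follows from \eqref{eq:r2} and \eqref{eq:l2} at time $2t$.

For the general flow, write $e_u[f]$ for the error function with label $f$, $\delta=0$ and $a_0=0$. Solving \eqref{eq:flow} and integrating by parts gives
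\begin{equation}\label{eq:reset}
e_t=e^{-\delta t}e_t[y-z\cdot a_0]+\int_0^t\delta e^{-\delta u}e_u[y]\dd u .
\end{equation}
Expand the squared norm and apply \eqref{eq:twotime} to each term. The errors are averaged over two copies of $t\wedge\zeta$, whose moments are bounded by those of a constant multiple of $\min(t,1/\delta)$. The averaging in \eqref{eq:reset} turns the mean error functions into $m_t$. If these functions are delayed by $u$, and set to zero before time $u$, it turns them into $e^{-\delta u}m_{t-u}$. This gives the stated formula.
\end{proof}

\subsection{Proof of the laws}

Part (c) of Theorem~\ref{th:laws} rests on two properties of the density $f_u$.

\begin{lemma}\label{lem:decr}
For every $u>0$, the density $f_u$ is non-increasing on $[uN,\infty)$.
\end{lemma}

\begin{proof}
Fix $x\ge uN$ and use the notation of Sect.~\ref{sec:cauchy} with $n=x/u\ge N$. The Laplace transform of $f_u$ is $e^{-u\Phi(\kappa)}-e^{-u\gamma}$. It is analytic at infinity and vanishes there, so it can be inverted over a large circle. Differentiate in $x$, substitute $p=\Psi(\kappa)$ and integrate by parts:
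\[
f_u'(x)=\frac1{2\pi i}\oint\kappa\,e^{u\Psi(\kappa)}\dd\kappa=-\frac u{2\pi i}\oint e^{up}\,\frac{\kappa(p)^2}2\dd p .
\]
By \eqref{eq:MP}, $\kappa(p)$ is analytic outside an interval $[-\lambda_*,0]$. It is bounded near this interval, because $\Psi(\kappa)\to\infty$ as $\kappa\to\infty$. Thus it has boundary values $\kappa_\lambda=\kappa(-\lambda+i0)$ almost everywhere, with $\Im\kappa_\lambda\ge0$. Shrinking the contour gives
\[
f_u'(x)=\frac u\pi\int_0^{\lambda_*}e^{-u\lambda}\,\Re\kappa_\lambda\,\Im\kappa_\lambda\dd\lambda .
\]
Where $\Im\kappa_\lambda>0$, the imaginary part of $\Psi(\kappa_\lambda)=-\lambda$ reads
\[
\int\frac{\omega^2}{|\omega+\kappa_\lambda|^2}\varrho(\mathrm d\omega)=n\ge N .
\]
If $\Re\kappa_\lambda\ge0$ the integrand would be smaller than one everywhere, which is impossible. Hence $\Re\kappa_\lambda<0$ at these points, and $f_u'(x)\le0$.
\end{proof}

\begin{lemma}\label{lem:incr}
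If $u\Phi(1/x)\le3/8$, then $\partial_uf_u(x)\ge0$.
\end{lemma}

\begin{proof}
The series \eqref{eq:f} gives
\[
\partial_uf_u(x)=\E[\ell(x-S_u);S_u<x]-\gamma f_u(x),\qquad xf_u(x)=u\,\E[(x-S_u)\ell(x-S_u);S_u<x].
\]
Suppose first that $m=uN<x$. Combining the two identities, and applying Lemma~\ref{lem:decr} on $[m,x]$, we find
\begin{align*}
\partial_uf_u(x)-\frac{f_u(x)}u&=\E\Big[\frac{S_u}x\,\ell(x-S_u);S_u<x\Big]-\gamma f_u(x)\\
&\ge f_u(x)\Big[\int_0^{x-m}\Big(1-\frac vx\Big)\ell(v)\dd v-\gamma\Big]\\
&=-f_u(x)\Big[\int_0^{x-m}\frac vx\,\ell(v)\dd v+\int_{x-m}^\infty\ell(v)\dd v\Big]\ge-\frac{N f_u(x)}{x-m}.
\end{align*}
Therefore
\begin{equation}\label{eq:logder}
u\,\partial_u\log f_u(x)\ge1-\frac m{x-m}.
\end{equation}

In general, put $h=u\Phi(1/x)$ and consider the tilted L\'evy density $e^{-v/x}\ell(v)$. It is of the same type as $\ell$. Its spectral measure is the image of $\omega^2(\omega+1/x)^{-2}\varrho(\mathrm d\omega)$ under $\omega\mapsto\omega+1/x$, and has mass $N^*\le x\Phi(1/x)$. So the tilted density $f^*_u$ satisfies \eqref{eq:logder} with $m=uN^*\le hx$. By \eqref{eq:f}, $f_u(x)=e^{1-u\Phi(1/x)}f_u^*(x)$. Hence
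\[
u\,\partial_u\log f_u(x)\ge1-h-\frac h{1-h},
\]
and the right side is positive for $h\le3/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:laws}]
(a) The contour representation shows that $\bHte_t$ is smooth for $t>0$. The function $A=L(0)-B$ is non-negative and non-decreasing in each argument, because $\tau$ increases and $L$ decreases. So
\[
L(0)\big(1+V(n,t)\big)-\bHte_t=A(t,t)+\int_0^t\!\!\int_0^tk(u+u')A(t-u,t-u')\dd u\dd u'
\]
is non-decreasing in $t$. This is the inequality in \eqref{eq:epoch}. The identity follows by differentiating \eqref{eq:TV}.

The weight $2t\dd v/v^2$ is a probability measure on $[t,2t]$. Hence the mass of $t\partial_tV$ on a set $I\subset(0,\infty)$ is an average of $\Prob(D_v\in I)$ over $v\in[t,2t]$. By \eqref{eq:l2} with $\omega=0$ and \eqref{eq:MP}, $T(n,t)=\int e^{-2t\lambda}\pi(\mathrm d\lambda)$ is non-increasing in $t$. For $v\in[t,2t]$, formula \eqref{eq:TV} then gives
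\[
\Prob(D_v\le n/2)\le2T(n,v/2)\le2T(n,t/2),\qquad\Prob(D_v\ge n)\le1-T(n,v/2)\le1-T(n,t).
\]
The function $T$ is continuous and non-decreasing in $n$. The mass below $\frac12\mathrm{EMC}_\alpha(t/2)$ is therefore at most $2\alpha$, and the mass above $\mathrm{EMC}_{1-\alpha}(t)$ is at most $\alpha$.

(b) We have $\int\chi_v(n)\dd n/n=\Prob(D_v>0)=1-e^{-\gamma v}$. Insert this in \eqref{eq:TV} and rescale $v$ by $t$. The part $v\le1$ of the resulting integral is $\log(\gamma t)+O(1)$, and the rest is bounded.

(c) Put $\bar t=n_0t_0$ and multiply all times in \eqref{eq:test} by $n$. Along the curve $nt=\bar t$,
\[
\bHte_t=B_n(\bar t,\bar t)+\int_0^{\bar t}\!\!\int_0^{\bar t}k_n(x+x')B_n(\bar t-x,\bar t-x')\dd x\dd x',\qquad k_n(x)=\frac{f_{x/n}(x)}x .
\]
Here $B_n$ is built from the clock $\sup_{v\le x}(v-S_{v/n})$. This clock is pathwise non-decreasing in $n$, so $B_n\ge0$ is non-increasing in $n$.

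It remains to show that $k_n(x)$ is non-increasing in $n\ge n_0$ for $x\le2\bar t$. Set
\[
h(n,x)=\frac xn\Phi(1/x)=\frac1n\int\frac{\omega x}{1+\omega x}\varrho(\mathrm d\omega).
\]
This function decreases in $n$ and increases in $x$. By hypothesis,
\[
0.7\le T(n_0,t_0)\le\E e^{-D_{2t_0}/n_0}=e^{-h(n_0,2\bar t)} .
\]
Thus $h(n,x)\le\log(10/7)<3/8$ throughout the range, and Lemma~\ref{lem:incr} applies with $u=x/n$.

(d) We have $nT(n,t)=\E(n-D_{2t})_+$, which gives the first claim. The second holds because $S$ has stationary independent increments. Finally, the law of $D_{2t_0}$ determines $\Phi$, and hence the law of the whole process.
\end{proof}

\section{Conclusion}

For least squares on fixed concentrated features, the three descents are governed by one compound Poisson process and its position relative to the sample size. The laws that follow involve quantities that can be measured by training on random labels, so they can be tested on real features without estimating a spectrum.

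Some restrictions should be kept in mind. The laws are exact for the theoretical errors, and the finite system follows these errors up to \eqref{eq:bound}. This bound is additive. Without weight decay it is useful only while $\gamma t$ stays below a small power of $(n^{-1}+\varepsilon)^{-1}$. We do not know the best constant in Theorem~\ref{th:laws}(c). The main open problem is whether the conservation law \eqref{eq:area} survives when the features are learned. If it fails, the missing area would measure how much overfitting is removed by feature learning.

\appendix

\section{High-dimensional limit: proof of Proposition~\ref{prop:ridge}}\label{app:loo}

Rescale $z$ so that $\gamma=1$. Write $A\lesssim A'$ for $A\le C\theta^CA'$ with $C=C(M)$, and put $\eta=n^{-1}+\varepsilon$. Let $G=(Z^\top Z+p)^{-1}$. A superscript $(i)$ means that sample $i$ is removed. Put $q_i=z_i^\top G^{(i)}z_i$ and $x_i=y_i-z_i\cdot a^{(i)}$. The Sherman--Morrison formula gives
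\begin{equation}\label{eq:SM}
\begin{gathered}
G-G^{(i)}=-\frac{G^{(i)}z_iz_i^\top G^{(i)}}{1+q_i},\qquad R_i=\frac{x_i}{1+q_i},\qquad a-a^{(i)}=G^{(i)}z_iR_i,\\
[p(ZZ^\top+p)^{-1}]_{ii}=\frac1{1+q_i}.
\end{gathered}
\end{equation}
The numbers $q_i$ and $\Tr\Sigma G$ have argument between $0$ and $-\arg p$. Hence $|1+q_i|\ge c$ and $|1+\Tr\Sigma G|\ge c$.

\paragraph{Step 1: a priori bounds.} Let $\Lambda=1+n\|\Sigma^{1/2}(Z^\top Z+I)^{-1}\Sigma^{1/2}\|_{\rm op}$, so that $\Lambda\le1+n$. We claim that each moment of $\Lambda$ is bounded in terms of $M$, also when one or two samples are removed. The argument is a truncation in the manner of \cite{km}. We may assume $n\ge4$, so that at least $n/2$ samples remain.

Consider the vectors $a$ with $\|z\cdot a\|_2=1$ and $|a|^2\le c_0n$, where $c_0\le1$. They satisfy $\|z\cdot a\|_4\le2M$, hence $\E\min((z\cdot a)^2,32M^4)\ge1/2$. By symmetrization and contraction, the empirical mean of this truncated square deviates from its expectation, uniformly in $a$, by at most $CM^2\sqrt{c_0}$ on average. Choose $c_0$ so that this is at most $1/8$. The bounded differences inequality shows that, with probability at least $1-e^{-cn}$, we have $|Za|^2\ge n/8$ for all such $a$. On this event $Z^\top Z+I\succeq cn\Sigma$, which proves the claim.

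Since $\lambda+1\lesssim|\lambda+p|$ for $\lambda\ge0$, we have
\[
\|G\|_{\rm op}+\|GZ^\top\|_{\rm op}\lesssim1,\qquad\|\Sigma^{1/2}G\|_{\rm op}+\|\Sigma^{1/2}GZ^\top\|_{\rm op}+\|\Sigma^{1/2}G\Sigma^{1/2}\|_F\lesssim\sqrt{\Lambda/n}.
\]
The last bound uses $\|\Sigma^{1/2}\|_F=1$. The first assumption and \eqref{eq:SM} now give
\[
\|e\|_{16}\lesssim\sqrt\Lambda\,\big(1+|Y|/\sqrt n\big),\qquad\|e-e^{(1)}\|_{16}\lesssim\sqrt{\Lambda^{(1)}/n}\;|z_1||x_1| .
\]
By H\"older's inequality,
\begin{equation}\label{eq:apriori}
\E\|e\|_{16}^8+\E|x_1|^8\lesssim1,\qquad\E\|e-e^{(1)}\|_{16}^4\lesssim n^{-2}.
\end{equation}
These bounds also hold with one further sample removed. Together with \eqref{eq:sector} they show that \eqref{eq:r1}--\eqref{eq:r3} are $\lesssim1$. We may therefore assume that each error of size $\lesssim\eta^{1/8}$ below is smaller than $1/100$.

\paragraph{Step 2: concentration of $q_i$.} Apply the second assumption to the real and imaginary parts of $G^{(1)}$. This gives $\E|q_1-\Tr\Sigma G^{(1)}|^2\lesssim\eta$. By \eqref{eq:SM}, $\E|\Tr\Sigma(G-G^{(1)})|\lesssim1/n$. Hence $\E|q_i-\Tr\Sigma G|\lesssim\sqrt\eta$ for each $i$. Next,
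\[
\frac1n\sum_i\frac1{1+q_i}=\frac pn\Tr(ZZ^\top+p)^{-1}=1-\frac Nn+\frac pn\Tr G .
\]
Since $|p\Tr(G-G^{(1)})|\lesssim|z_1|^2$, the Efron--Stein inequality shows that this average has variance $\lesssim1/n$. Call its mean $b$, and let $\Delta_i=(1+q_i)^{-1}-b$. It follows that
\begin{equation}\label{eq:Delta}
\E\big|(1+\Tr\Sigma G)^{-1}-b\big|+\E|\Delta_1|\lesssim\sqrt\eta,\qquad(\E|\Delta_1|^4)^{1/4}\lesssim\eta^{1/8},
\end{equation}
where the second bound uses that $\Delta_1$ is bounded. The values of $(1+q_1)^{-1}$ lie in a cone of opening at most $3\pi/4$, so $|b|\ge c\,\E|1+q_1|^{-1}$ and $1/|b|\lesssim1$. Define $\tilde\kappa=p/(nb)$. It has the form \eqref{eq:MP}, with the mean spectral law of $ZZ^\top$ in place of $\pi$. In particular it satisfies \eqref{eq:sector}.

\paragraph{Step 3: the fixed point.} Taking expectations in $I=pG+\sum_iz_iz_i^\top G$ gives
\[
I=p\,\E G+nb\,\Sigma\,\E G^{(1)}+n\,\E[\Delta_1z_1z_1^\top G^{(1)}].
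\]
Multiply by $J=\Sigma(p+nb\Sigma)^{-1}$, which satisfies $\|J\|_{\rm op}\lesssim1/n$ and $\Tr J=\Phi(\tilde\kappa)/p$. Taking the trace,
\[
\frac{\Phi(\tilde\kappa)}p=\E\Tr\Sigma G^{(1)}+p\,\E\Tr J(G-G^{(1)})+n\,\E[\Delta_1z_1^\top G^{(1)}Jz_1].
\]
The last two terms are $\lesssim\eta^{1/8}$ in modulus. By \eqref{eq:Delta}, the first differs from $1/b-1=n\tilde\kappa/p-1$ by $\lesssim\sqrt\eta$. Thus $|\Psi(\tilde\kappa)/p-1|\le\eta_0$ throughout the region, with $\eta_0\lesssim\eta^{1/8}$.

If $|\arg p|\ge4\eta_0$, then $\tilde\kappa$ and $\Psi(\tilde\kappa)$ lie in the same open half-plane. By uniqueness $\tilde\kappa=\kappa(\Psi(\tilde\kappa))$, and \eqref{eq:sector} gives
\begin{equation}\label{eq:stable}
|\tilde\kappa/\kappa-1|\lesssim\eta^{1/8}.
\end{equation}
If $|\arg p|<4\eta_0$, move $p$ along its circle to the argument $4\eta_0$ and apply \eqref{eq:sector} to both $\kappa$ and $\tilde\kappa$. This gives \eqref{eq:stable} again.

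\paragraph{Step 4: the mean and the training error.} The normal equation is $pa=Z^\top R$. Taking expectations, $p\,\E a=n\,\E[z_1x_1(b+\Delta_1)]$. Apply the map $a\mapsto z\cdot a$ to get
\[
\tilde\kappa\,(y-\E e)=K(\E e+g),\qquad g=\E e^{(1)}-\E e+b^{-1}\E[\Delta_1x_1\mid\text{sample }1].
\]
By \eqref{eq:apriori} and \eqref{eq:Delta}, $\|g\|_2\lesssim\eta^{1/8}$. Solving, $\E e=\tilde\kappa(K+\tilde\kappa)^{-1}y-K(K+\tilde\kappa)^{-1}g$. Together with \eqref{eq:stable} this proves the bound on \eqref{eq:r1}.

Let $W(p)=n^{-1}Y'^\top R(p)$. Its mean $\E[y_1'x_1(b+\Delta_1)]$ differs from $b\langle y',\E e\rangle$ by $\lesssim\eta^{1/8}$. By the Schur complement formula, removing sample $1$ changes $nW$ by $x_1x_1'/(1+q_1)$, where $x_1'$ is computed with the label $y'$ and the same $p$. So $\operatorname{Var}W\lesssim1/n$ by the Efron--Stein inequality. Since $b=p/(n\tilde\kappa)$, this proves the bound on \eqref{eq:r2}.

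\paragraph{Step 5: the test error.} From now on primes refer to the label $y'$ and the penalty $p'$. Let
\[
U_i=x_ix_i'-\langle e^{(i)},e'^{(i)}\rangle .
\]
This variable has mean zero given all samples other than $i$. Let $U_1^{(2)}$ be $U_1$ computed without sample $2$. Then
\[
\E\,U_1\overline{U_2}=\E\,(U_1-U_1^{(2)})\overline{U_2},
\]
and by \eqref{eq:apriori} its modulus is $\lesssim n^{-1/2}$. Hence $\E|n^{-1}\sum_iU_i|\lesssim n^{-1/4}$. Using $R_i=(b+\Delta_i)x_i$, \eqref{eq:apriori} and \eqref{eq:Delta}, we obtain
\[
\E\big|n^{-1}R(p)^\top R'(p')-bb'\langle e(p),e'(p')\rangle\big|\lesssim\eta^{1/8}.
\]
On the other hand, the resolvent identity gives
\[
n^{-1}R(p)^\top R'(p')=\frac{p'W(p)-pW(p')}{p'-p}.
\]
By the bound on \eqref{eq:r2} and the separation of $p$ and $p'$, the right side is within $\lesssim\eta^{1/8}$ in $L^1$ of
\[
\frac{pp'}n\,\frac{\kappa-\kappa'}{p-p'}\,\big\langle(K+\kappa)^{-1}y,(K+\kappa')^{-1}y'\big\rangle .
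\]
Divide by $bb'=pp'/(n^2\tilde\kappa\tilde\kappa')$ and use \eqref{eq:stable}. This proves the bound on \eqref{eq:r3}. \qed

\section{Random feature model: proof of Theorem~\ref{th:rf}}\label{app:rf}

\paragraph{Part (a).} Let $U=N\Sigma$ and $\bar U=\mu^2\Theta\Theta^\top/d+\nu^2I$. For the rows $\theta_i$ of $\Theta$, put $l_i=|\theta_i|/\sqrt d$ and $\rho_{ij}=\theta_i\cdot\theta_j/(|\theta_i||\theta_j|)$. Since $\sigma$ is Lipschitz, the first two Hermite coefficients of $\sigma(l\,\cdot)$ are $\alpha_0(l)=O(|l-1|)$ and $\alpha_1(l)=\mu+O(|l-1|)$. For $i\ne j$, Mehler's formula gives
\[
U_{ij}=\alpha_0(l_i)\alpha_0(l_j)+\alpha_1(l_i)\alpha_1(l_j)\rho_{ij}+O\big((1+l_i)(1+l_j)\rho_{ij}^2\big).
\]
Both $l_i-1$ and $\rho_{ij}$ are $O(d^{-1/2})$ in every $L^q$. So the entries of $U-\bar U$ are $O(1/d)$ in $L^2$ off the diagonal, and $O(d^{-1/2})$ on it. Hence $\E\|U-\bar U\|_F^2=O(1)$. In particular $\|U\|_{\rm op}$ is bounded in probability, the spectral law of $U$ tends to that of $\xi$, and $\gamma\to\mu^2+\nu^2$.

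Condition on $\Theta$, $\beta$ and $a_0$. On an event of probability arbitrarily close to one, $z$ is an $O(n^{-1/2})$-Lipschitz function of $x$, and $y$ and $z\cdot a_0$ have bounded $L^{16}$ norms. So Theorem~\ref{th:main} applies with bounded $M$ and $\varepsilon=O(1/n)$. It remains to take the limit in its formulas.

These formulas do not change if we divide $n$ and the multiplicities of the eigenvalues by $d$, and multiply the eigenvalues and $K$ by $d$. After this rescaling, $n\to\phi$ and the spectral measure tends to the stated $\varrho$. For $f,f'\in\{y,\,z\cdot a_0\}$,
\[
\langle f,e^{-2duK}f'\rangle=\langle f,f'\rangle-b_f^\top h(U)\,b_{f'},\qquad b_f=\sqrt N\,\E[zf],\quad h(v)=\frac{1-e^{-2uvd/N}}v .
\]
Here $b_{z\cdot a_0}=Ua_0/\sqrt N$ and $b_y=\operatorname{diag}(\alpha_1(l_i)/l_i)\,\Theta\beta/d$. The diagonal matrix tends to $\mu I$ in operator norm. As $h$ is Lipschitz on $[0,\infty)$, $\|h(U)-h(\bar U)\|_F$ is bounded in probability. The quadratic forms in $\beta$ and $a_0$ concentrate around their normalized traces. Their limits are $L_0(u)$ for $f=f'=y$, $L_1(u)$ for $f=f'=z\cdot a_0$, and zero for the cross term.

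Pass to a subsequence along which these limits hold almost surely. Then $\kappa(p)$ and the deterministic terms in \eqref{eq:r2} and \eqref{eq:r3} converge for positive arguments. They are uniformly bounded on the contours and locally around them. By Vitali's theorem and dominated convergence, the training formula and $Q(t,t')$ converge at all positive times. These functions are equicontinuous on bounded time intervals when $\|U\|_{\rm op}$ is bounded, because $k\le n\ell(0)$ and $\tau$ is $n$-Lipschitz. So the convergence is locally uniform, in probability.

Inserting the limit of $Q$ in \eqref{eq:reset} gives the stated $B$. Finally, $\int k\le\gamma$ implies $|Q(t,t')|\le C(1+\gamma\max(t,t'))$. For $\delta>0$ the exponential weights in \eqref{eq:reset} therefore make the convergence uniform on $[0,\infty]$. The error bound of Theorem~\ref{th:main} is also uniform in this case.

\paragraph{Part (b).} For $\psi>1$, the measure $\varrho$ consists of an atom of mass $\psi-1$ at $\nu^2/\psi$ and of a bulk of mass one, supported above $\mu^2(\sqrt\psi-1)^2/\psi$. The atom produces jumps at rate at most $\nu^2$. Apply \eqref{eq:moments} and Chebyshev's inequality, first to the jumps from the bulk and then to all jumps:
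\[
\Prob(|D_v-1|>\eta)\le\nu^2v+\frac{2\psi}{(\sqrt\psi-1)^2\eta^2\mu^2v},\qquad\Prob(|D_v-\psi|>\eta)\le\frac{2\psi^2}{\eta^2\nu^2v}.
\]
Average over $v\in[t,2t]$ as in \eqref{eq:epoch}.

\paragraph{Part (c).} The limit follows from the first term of \eqref{eq:bound} and the proof of part (a). The clock is non-decreasing in time. As in the proof of Theorem~\ref{th:laws}(c), it is also non-decreasing in $\phi$ at fixed $\phi t$. So $\mathcal O$ is non-decreasing in these two arguments, and it suffices to prove the symmetry. We do so on the Laplace transform, where it is the known duality between width and sample size (see e.g.\ \cite{bap}).

By \eqref{eq:l1}, for $p>0$,
\[
\hat{\mathcal O}:=\int_0^\infty pe^{-pt}\mathcal O\dd t=\psi\,\E\frac{\mu^2w}{\xi+\psi\kappa}.
\]
Put $v=\psi\,\E(\xi+\psi\kappa)^{-1}$. The Stieltjes transform $g(c)=\E(w+c)^{-1}$ satisfies $1/g=c+1/(1+\psi g)$. At $c=(\nu^2+\psi\kappa)/\mu^2$ this gives $\hat{\mathcal O}=\mu^2v/(1+\mu^2v)$. Let $\Upsilon=\Phi(\kappa)/\kappa=\psi\,\E[\xi/(\xi+\psi\kappa)]$. Then
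\[
\Upsilon=\frac{\mu^2v}{1+\mu^2v}+\nu^2v,\qquad\psi-\Upsilon=\psi\kappa v,\qquad p=\kappa(\phi-\Upsilon).
\]
Eliminating $\kappa$, we find
\[
\frac p\phi=\frac1v\Big(1-\frac\Upsilon\phi\Big)\Big(1-\frac\Upsilon\psi\Big),\qquad\Upsilon<\min(\phi,\psi).
\]
In this range the right side is strictly decreasing in $v$. Hence $v$ and $\hat{\mathcal O}$ are functions of $(\phi,\psi,p/\phi)$ that are symmetric in $\phi$ and $\psi$. Since $p/\phi$ is the Laplace variable of the time $\phi t$, uniqueness of Laplace transforms completes the proof. \qed

\end{document}
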